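# From Two-State Arms to Exponential Time: The Complexity of Restless Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Work on restless bandits usually begins by recalling that optimal control is PSPACE-hard, as Papadimitriou and Tsitsiklis showed in the 1990s. Their theorem leaves the problem somewhere between PSPACE and EXP. It also uses arms with many states, whereas many applications have only two. How hard is the problem exactly? Does it become easy when the arms are small?

This paper answers both questions. Average-cost restless bandits are EXP-complete, even with two states per arm and one activation per step. Finding an optimal action is EXP-hard as well, so neither task can be done in polynomial time, regardless of any conjecture. The problem remains EXP-complete when the arms are rapidly mixing, indexable and nearly identical, and the budget covers all of them but one. These results concern high-precision solutions. With polynomially many states per arm, it is EXP-hard even to distinguish an average cost of zero from an average cost of at least one.

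## 1 Introduction

Many automated decisions allocate a scarce resource among processes that keep evolving whether or not they receive it. The restless bandit [Whi88] is the standard model of this situation. Each arm is a small Markov decision process, and the arms interact only through a budget on how many can be activated.

If passive arms are frozen and one arm is activated at a time, an index policy solves the discounted problem [Git79]. For restless arms, the use of heuristics is justified by the PSPACE-hardness theorem of [PT99]. That justification has two gaps. The general upper bound is exponential time, so the complexity of the problem has remained undetermined. Moreover, the arms in the reduction grow with the input. The theorem therefore says nothing about two-state arms, such as those deployed in public health [MMT+22].

There is reason to hope that two-state arms are easier. Such an arm has no room for an address or a long clock, and the budget treats all arms alike. It is not evident how one arm could constrain a particular other one.

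This paper shows that it can. Suppose that activating an arm in state 1 is very expensive. The planner avoids this expense unless every arm is in state 1. The probability of that event at the next step is a product over the arms, and thus the exponential of a sum. Ordinary per-arm costs can cancel the tangent to this exponential. What remains is a convex penalty that enforces one linear equation in the states and actions of all the arms. One equation turns out to be enough to run the verifier of an interactive proof.

The paper makes three contributions:

- EXP-completeness with two states per arm and a single activation, and EXP-hardness of finding an optimal action.
- EXP-hardness with a constant gap and small numbers, when arms may have polynomially many states.
- EXP-completeness for arbitrarily small perturbations of one fixed, rapidly mixing two-state arm.

Section 2 reviews earlier work and Section 3 sets up the model and two tools. Section 4 treats a single activation and Section 5 treats nearly identical arms. Section 6 closes with open questions. Proofs are in Appendix A.

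## 2 Related Work

The closest work is [PT99]. It proves that optimal control of queueing networks is EXP-complete. For restless bandits it proves PSPACE-hardness, already for deterministic arms. To the best of our knowledge, this has remained the strongest lower bound, and not even NP-hardness was known for fully observed arms with a bounded number of states. Planning in general propositionally described MDPs is EXP-complete [Lit97]. There, a state variable may depend directly on other variables, which a restless bandit forbids.

On the algorithmic side, constant-factor approximations are known for special classes [GMS10]. A long line of work gives policies whose per-arm loss vanishes as the number of arms grows [WW90, HXCW24, HZX+26], and sample complexity has been studied for the same weakly coupled models [WZWX26]. These guarantees allow an error, and the present results do not contradict them.

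The proofs borrow several ideas. The verifier in Proposition 2 is a scaled-up version of the public-coin, small-space verifier of Goldwasser, Kalai and Rothblum [GKR15], which rests on the sum-check protocol [LFKN92]. Proposition 1 uses potential-based cost shaping [NHR99]. Theorem 3 follows [PT99] in letting clocked arms communicate through the budget. Theorem 4 packs many equations into one, as in the classical knapsack reduction [Kar72]. The new ingredients are the penalty extracted from the budget and the two-state simulations built on it.

## 3 Model

### 3.1 Arms: states, actions, costs

There are $N$ arms. Arm $i$ has a finite state space and two actions, passive ($a=0$) and active ($a=1$). It has a cost $c_i(s,a)$ and a transition kernel. Given the actions, the arms move independently. For an arm with states $\{0,1\}$, write $p_i(s,a)$ for the probability that its next state is 1.

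### 3.2 Planner: budget, policy, average cost

At each step the planner observes the joint state $x$ and activates a set $A$ of arms. Write $a_i=1$ if $i\in A$, and $a_i=0$ otherwise. The budget requires $|A|=M$, except in Section 5, where it requires $|A|\le M$. The step costs $c(x,A)=\sum_i c_i(x_i,a_i)$. Policies may be randomized and may depend on the history. The optimal average cost is
$$
\lambda=\inf_{\text{policies}}\ \limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t<T}c(x_t,A_t).
$$

**Definition 1 (Restless Bandits).** The input consists of the arms, the budget, an initial state and a threshold. All numbers are rationals written in binary. The question is whether $\lambda$ is at most the threshold.

The problem is in EXP, since one can write down the joint MDP and solve it by linear programming [Put94].

### 3.3 A Penalty from the Budget

Consider two-state arms, and suppose that the planner must activate at least one arm. Choose exponents $z_i(s,a)\ge0$ and a real number $\theta$, and set
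$$
p_i(s,a)=e^{-z_i(s,a)},\qquad c_i(s,a)=(e^\theta+1)\,sa+z_i(s,a). \tag{1}
$$
Let $\mathbf 1$ be the state in which all arms are at 1, and define
$$
S(x,A)=\sum_i z_i(x_i,a_i)-\theta,\qquad \psi(S)=e^{-S}-1+S.
$$

**Definition 2 (Legal Action).** The set $A$ is *legal* at $x$ if all its arms are in state 0 and $S(x,A)=0$.

**Proposition 1.** *Under (1), the average cost of any policy equals $\theta+1$ plus the average of the penalty*
$$
\tilde c(x,A)=\Big[(e^\theta+1)\sum_i x_ia_i-e^\theta\,\mathbb I\{x=\mathbf 1\}\Big]+\psi\big(S(x,A)\big). \tag{2}
$$
*The penalty is zero on legal actions. It is at least 1 if an arm in state 1 is activated, and it is always at least $\min\{S^2,1\}/3$.*

Thus separable costs can enforce a constraint that is not separable. The difficulty is that the same exponents also determine the dynamics, so the two must be designed together. The numbers in (1) are irrational, but Lemma 1 in the appendix shows that polynomially many bits suffice.

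### 3.4 Programs: flips, choices, coins

**Definition 3 (Program).** A program has $n$ data bits and a directed graph with three kinds of nodes.

- A *flip node* $(i,\beta)$ crashes unless bit $i$ equals $\beta$. Otherwise it flips that bit and moves to its successor.
- At a *choice node*, a player who sees the whole history picks one of two successors.
- At a *coin node*, a fair coin picks one of two successors.

A *configuration* is a node together with the data. The *home* configuration consists of a designated choice node and all-zero data. The two choices there are the *claims* "yes" and "no".

**Proposition 2.** *Let $\mathcal L\in\mathrm{EXP}$. From an input $w$ one can compute, in polynomial time, a program and an integer $H$ written in binary, with the following properties.*

*(a) From any configuration, every play crashes or arrives home within the next $H$ steps.*

*(b) After a true claim about whether $w\in\mathcal L$, some strategy surely returns home without a crash.*

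*(c) After a false claim, every strategy crashes before returning home with probability at least $1/2$.*

*If $\mathcal L\in\mathrm{PSPACE}$, then $H$ can be taken polynomial in $|w|$.*

The *one-sided* program is obtained by directing both choices at home to "yes". If $w\in\mathcal L$, it can be played from home forever without a crash. Otherwise, from any configuration and under any strategy, it crashes within $2H$ steps with probability at least $1/2$.

The constant probability in (c) matters. Replacing the opponent in an alternating computation by coins gives a crash probability that may be doubly exponentially small. The noise of the arms would overwhelm it.

## 4 Planning under a Single Activation

### 4.1 Two States per Arm

**Theorem 1.** *Restless Bandits is EXP-complete, even when $M=1$ and every arm has two states.*

By the time hierarchy theorem, there is therefore an $\epsilon>0$ such that no deterministic algorithm solves instances of length $\ell$ in time $O(2^{\ell^\epsilon})$.

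The construction stores a bit in the phase of an arm that alternates between its two states. Activating that arm shifts its phase. The equation $S=0$ gives each arm a *key*, and the arm can be activated only when a weighted sum of the states equals its key. Other arms, which stay at 1 for a single step, briefly move the sum to a chosen key. This lets different parts of a program reach the same bit.

One might suspect that only the value is hard to compute, while the policy is simple. In the instances constructed here, every transition reaches $\mathbf 1$ with positive probability. The optimality equation
$$
\lambda+h(x)=\min_A\big\{c(x,A)+\mathbb E[h(x')\mid x,A]\big\}
$$
therefore determines $h$ up to a constant. Call its minimizers *optimal actions*.

**Theor 2.** *With $M=1$ and two states per arm, it is EXP-hard to decide which of two given actions is optimal at a given state. This holds under the promise that one of them is the unique optimal action.*

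Changing the criterion does not restore tractability.

**Corollary 1.** *With $M=1$ and two states per arm, the discounted and finite-horizon threshold problems are EXP-complete when the discount factor or the horizon is given in binary. For every fixed rational discount factor in $(0,1)$, the problem is PSPACE-hard.*

### 4.2 Small Numbers

Once the costs are scaled to $[0,1]$, the gap in Theorem 1 is exponentially small. Larger arms remove this dependence on precision.

**Theorem 3.** *Let $M=1$, let all costs lie in $\{0,1\}$, and let all transition probabilities lie in $\{0,\frac12,1\}$. It is EXP-hard to distinguish $\lambda=0$ from $\lambda\ge1$.*

In particular, no deterministic polynomial-time algorithm approximates the optimal cost within any finite factor.

## 5 Planning under Nearly Identical Arms

The arms of Theorem 1 are very different from each other, and some are almost periodic. Could regularity make the problem easy?

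Consider the following *reference arm*. It costs 1 if left passive in state 1, and nothing otherwise. Its next state is 1 with probability $3/4$ if it is left passive in state 0, and with probability $1/2$ otherwise.

Two cases can be solved in polynomial time. If all arms equal the reference arm, it suffices to track how many are in state 1. If the budget is $|A|\le N$, the arms decouple. A slight departure from both cases already gives the full complexity.

**Theorem 4.** *Fix $\epsilon>0$. Restless Bandits is EXP-complete even when the budget is $|A|\le N-1$ and every arm is a two-state arm whose costs and transition probabilities are within $\epsilon$ of those of the reference arm.*

Here no single arm can store a bit for long. Instead, a bit is stored in the fraction of a group of arms that is in state 1. The penalty obliges the planner to read and rewrite it at every step.

**Remark.** These arms are also indexable in the sense of [Whi88]. To see this, give an irreducible two-state arm a subsidy for being passive. Each of its four deterministic stationary policies is optimal on an interval of subsidies, possibly empty. The always-active interval is leftmost and the always-passive interval is rightmost. If the two remaining policies are optimal at the same subsidy, then all four are. Hence the passive set can only grow with the subsidy.

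## 6 Conclusions

Restless bandits are complete for exponential time. Two states per arm suffice, either with a single activation or with nearly identical, rapidly mixing arms. The budget alone can carry an arbitrary computation.

Two questions are not settled here. The first is whether two-state instances with costs in $[0,1]$ can be solved efficiently to inverse-polynomial accuracy. The second is whether hardness persists for restricted costs, such as the number of arms in the bad state.

## A Deferred proofs

Throughout, "polynomial" means polynomial in $|w|$.

### A.1 Section 3

#### A.1.1 Proposition 1

*Proof.* Let $\phi(x)=e^\theta\,\mathbb I\{x=\mathbf 1\}$. By independence,
$$
\mathbb E[\phi(x')\mid x,A]=e^\theta\prod_i p_i(x_i,a_i)=e^{-S(x,A)}.
$$
Hence
$$
\tilde c(x,A)=c(x,A)-\theta-1-\phi(x)+\mathbb E[\phi(x')\mid x,A].
$$
The terms in $\phi$ telescope in expectation, which proves the first claim.

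Since $A$ is nonempty, $x=\mathbf 1$ implies that an arm in state 1 is activated. The bracket in (2) is therefore zero if no such arm is activated, and at least 1 otherwise.

Finally, $\psi(S)\ge S^2/2$ for $S\le0$, and $\psi(S)\ge S^2/2-S^3/6\ge S^2/3$ on $[0,1]$. Beyond 1, $\psi$ is increasing. ∎

Two upper bounds will also be used: $\psi(S)\le S$ for $S\ge0$, and $\psi(S)\le e^{|S|}$ for all $S$.

#### A.1.2 Rounding

**Lemma 1.** *Suppose that $N$, $|\theta|$ and the exponents in (1) are polynomially bounded. Then the optimality equation has a solution $h$, unique up to a constant, whose span $\mathrm{sp}(h)=\max h-\min h$ is at most $2^{\mathrm{poly}}$. Rounding the data to polynomially many bits preserves $\lambda$, and all differences between action values, to any prescribed accuracy $2^{-\mathrm{poly}}$.*

*Proof.* Every transition reaches $\mathbf 1$ with probability at least
$$
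\rho=\prod_i\min_{s,a}p_i(s,a)\ge2^{-\mathrm{poly}}.
$$
The Bellman operator $\mathcal T$ therefore contracts the span by the factor $1-\rho$. This gives existence, uniqueness, and $\mathrm{sp}(h)\le\mathrm{sp}(c)/\rho$.

Round all probabilities and costs upward to multiples of $2^{-b}$, and use primes for the new instance. The lower bound $\rho$ still holds, and
$$
\|\mathcal T'h-\mathcal Th\|_\infty\le\xi:=N2^{-b}\big(1+\mathrm{sp}(h)\big).
$$
Iterating $\mathcal T'$ from $h$ gives $|\lambda'-\lambda|\le\xi$. Contraction gives $\mathrm{sp}(h'-h)\le2\xi/\rho$. Differences between action values thus change by at most $2\xi+2\xi/\rho$, so a polynomial $b$ suffices. ∎

#### A.1.3 Proposition 2

*Proof.* **The verifier.** This part follows [GKR15]. Let a one-tape machine decide $\mathcal L$ in $2^m$ steps, with $m$ polynomial, and let it leave its answer in a fixed cell. Include the head and the control state in the tape symbols.

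Encode a cell and a symbol by $u\in\{0,1\}^r$, with $r$ polynomial. Let $X_t(u)$ indicate that the cell holds that symbol at time $t$. Each cell is determined by three cells at the previous time, so for a polynomial-time predicate $R$,
$$
X_{t+1}(u)=\sum_{v_1,v_2,v_3\in\{0,1\}^r}R(u,v_1,v_2,v_3)\,X_t(v_1)X_t(v_2)X_t(v_3).
$$

Take multilinear extensions over a field $\mathbb F$ whose size is the least power of two that is at least $16r2^m$. The identity holds for all $u\in\mathbb F^r$, because both sides are multilinear in $u$. The extensions of $R$ and $X_0$ can be evaluated in polynomial space by direct summation.

The player's claim specifies a value of $X_{2^m}$. A claim about $X_{t+1}(u)$ is reduced to a claim about $X_t$ in two stages.

1. For each of the $3r$ summation variables, the player sends a polynomial of degree at most 2 representing the partial sum. The verifier checks that its values at 0 and 1 add up to the current claim. It then fixes the variable at random and takes the value there as the new claim.
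2. This leaves a claim about the summand at points $v_1,v_2,v_3\in\mathbb F^r$. Let $\Gamma$ be the curve of degree at most 2 that passes through them at three fixed parameters. The player sends a polynomial $q$ of degree at most $2r$ representing $X_t\circ\Gamma$. The verifier checks the summand using $q$, draws $s\in\mathbb F$, and continues with the claim $X_t(\Gamma(s))=q(s)$.

At $t=0$ the claim is checked directly. An honest player with a true claim always passes. Distinct polynomials of degree at most $d$ agree on at most $d$ points. A false claim therefore survives with probability at most $2^m(6r+2r)/|\mathbb F|\le1/2$.

This verifier uses public coins, polynomial space and $2^{\mathrm{poly}}$ steps. For $\mathcal L\in\mathrm{PSPACE}$, use [Sha92] instead: both $\mathcal L$ and its complement have polynomial-time public-coin verifiers with perfect completeness and soundness error at most $1/2$.

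**The program.** To read bit $i$, let the player guess $\beta$ and then execute the flips $(i,\beta)$ and $(i,1-\beta)$. A wrong guess crashes. To write a bit, read it and flip it if necessary. A Boolean circuit can thus be evaluated by an acyclic program of comparable size. Two consecutive flips $(1,0)$ force a crash.

After the claim, the program initializes the verifier and a binary counter. Each pass of a loop then does the following:

- It tosses a coin and lets the player choose a bit.
- It performs one step of the verifier, which uses at most one of these two bits. A halted verifier idles, and a rejection causes a crash.
- It increments the counter.

The counter is just long enough for the verifier to finish. When it overflows, the program zeroes all bits and goes home.

Properties (b) and (c) are inherited from the verifier. From an arbitrary configuration, each complete pass increments the counter. A play that does not crash therefore reaches the home node, and after at most one further run it reaches the home configuration. This gives (a). ∎

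### A.2 Section 4

#### A.2.1 The arms

Take a program from Proposition 2. Subdivide its edges with trivial choice nodes, so that there are no cycles of length one or two, and enlarge $H$ accordingly. Then copy each node $n+1$ times, so that every node $v$ records the number $k_v$ of data bits equal to 1. A flip node that would take this number outside $\{0,\dots,n\}$ always crashes and needs no successor.

**Toggles and views.** There are $Q$ *toggle arms*, numbered $1,\dots,Q$. They consist of one *clock*, $n$ *data* toggles and $J$ *control* toggles. The control toggles are one *polarity* toggle and one toggle for each node.

The *logical value* of a node or data toggle is its state XOR the state of the polarity toggle. The *view* $\nu$ of a joint state lists:

- the state of the clock;
- the states of the control toggles;
- the number of data toggles in state 1.

Write $\bar\nu$ for the view obtained by complementing all toggles. A view determines a *logical view* $(U,k)$. Here $U$ is the set of nodes with logical value 1, and $k$ is the number of data toggles with logical value 1.

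The following table carries out a program step by changing one logical value at a time. In it, $v'$ is a successor of $v$, and $f\in\{0,1\}$ will be supplied by a coin.

| Logical view | Case | Allowed change |
|---|---|---|
| $(\{v\},k_v)$ | $v$ is a flip node $(i,\beta)$ | flip data toggle $i$ from $\beta$ |
| $(\{v\},k_{v'})$ | $v$ is a flip node | flip $v'$ from 0 |
| $(\{v\},k_v)$ | $v$ is a choice node | flip either successor from 0 |
| $(\{v\},k_v)$ | $v$ is a coin node | flip successor number $f$ from 0 |
| $(\{v,v'\},k_{v'})$ | any edge $(v,v')$ | flip $v$ from 1 |

No logical view occurs in two rows. Indeed, $k_{v'}\ne k_v$ at a flip node, and the set $\{v,v'\}$ determines the direction of the edge.

**The remaining arms.** Consider each view $\nu$ with clock 1 whose logical view is listed, and each $f\in\{0,1\}$. Let $\beta$ be the value from which its row flips.

- If the polarity is $1-\beta$, create a *request arm* $(\nu,f,i)$ for each toggle $i$ that the row allows.
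- Otherwise, create the request arm $(\nu,f,\text{clock})$. Also create a *wait arm*, shared by both values of $f$, for the view obtained from $\nu$ by setting the clock to 0.

Finally, add one *safe arm*. The total number $N$ of arms is polynomial.

**Exponents.** Let $L\ge2$ be an integer, fixed later, and put
$$
K=6QL,\qquad K'=40NQL.
$$
Give weight $w_i=L$ to each data toggle, weight $L+2^{-j-1}$ to control toggle number $j\in\{1,\dots,J\}$, and weight $4QL$ to the clock. Let $W(\nu)\le5QL$ be the total weight of the toggles in state 1.

The number $W(\nu)+f/2$ determines both $\nu$ and $f$. Its fractional part gives $f$ and the control toggles. Its integer part then gives the clock and the data count.

Define the arms by (1), with $\theta=\sum_i z_i(0,0)-K$ and the following exponents.

| Arm | $z(0,0)$ | $z(0,1)$ | $z(1,0)=z(1,1)$ | Key |
|---|---|---|---|---|
| toggle $i$ | $0$ | $iL$ | $w_i$ | $-K-iL$ |
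| request $(\nu,f,i)$ | $K+W(\nu)+\frac f2$ | $0$ | $W(\nu)+\frac f2-W(\bar\nu)-iL$ | $W(\nu)+\frac f2$ |
| wait $\nu$ | $K+W(\nu)+\ln2$ | $\ln2$ | $z(0,0)+\frac12$ | $W(\nu)$ |
| safe | $K'$ | $2K'$ | $K'$ | $-K-K'$ |

In every row, the key equals $z(0,0)-z(0,1)-K$. For a request, $W(\nu)\ge4QL$ and $W(\bar\nu)\le QL$. Every exponent is therefore $0$, $\ln2$, or at least $L$.

Put
$$
\sigma(x)=\sum_i\big(z_i(1,0)-z_i(0,0)\big)x_i.
$$
When in state 1, a toggle contributes its weight, a request contributes $-K-iL-W(\bar\nu)$, a wait arm contributes $1/2$, and the safe arm contributes nothing. If $x_j=0$, then
$$
S(x,\{j\})=\sigma(x)-\mathrm{key}(j). \tag{3}
$$
If $x_j=1$, then $S=\sigma(x)+K$.

Since $|\sigma|\le12NQL$, activating the safe arm in state 0 gives $0<S\le2K'$. In particular, this is never legal. Every other action gives $|S|\le K'/2$.

All keys and all values of $\sigma$ are multiples of $2^{-J-1}$. By Proposition 1, each illegal action has penalty at least
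$$
\kappa=4^{-J-1}/3.
$$

#### A.2.2 Legal play

A *slip* occurs when some arm moves to state 1 by a transition whose exponent is at least $L$. Given any history, this has probability at most $Ne^{-L}$. The *ideal dynamics* are those without slips:

- A passive toggle changes state. A toggle activated in state 0 stays there.
- A request activated in state 0 moves to 1.
- A wait arm activated in state 0 moves to a fair random bit.
- Every other arm moves to 0.

A state is *clean* if only toggles are at 1. It *encodes* a configuration $(v,b)$ if it is clean, its clock is 1, its polarity is 0, its data toggles hold $b$, and its logical view is $(\{v\},k_v)$.

**Lemma 2.** *The following hold under the ideal dynamics.*

*(a) From an encoding, legal play simulates the next program step in at most 15 bandit steps. The planner makes the player's choices, and coin nodes receive fresh fair coins. A crash results in a state with no legal action.*

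*(b) From any state, within 18 steps the planner takes an illegal action or reaches an encoding.*

*Proof.* Suppose the clock is 1, and all non-toggle arms are at 0 except for $f\in\{0,1\}$ wait arms. Then $\sigma=W(\nu)+f/2$. By (3), the legal actions are exactly the requests $(\nu,f,i)$.

After such a request, the view is $\bar\nu$ and that request is the only non-toggle arm at 1. Hence
$$
\sigma=W(\bar\nu)-K-iL-W(\bar\nu)=-K-iL.
$$
This is the key of toggle $i$ and of no other arm. A legal action therefore exists exactly when toggle $i$ is now at 0, that is, when it was at 1 before the request. After this action the state is clean. Compared with two steps earlier, toggle $i$ has gone from 1 to 0 and the other toggles are unchanged.

There are two cases.

- If $i$ is not the clock, the polarity is $1-\beta$. The two steps check that the logical value of $i$ is $\beta$ and flip it.
- If $i$ is the clock, the only legal third action is the corresponding wait arm. It complements all toggles and draws a fair $f$. The clock is back at 1, the polarity is reversed, and all logical values are unchanged.

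Each row of the table thus takes at most five steps, and each program step uses at most three rows. The last row ends in a clean state with clock 1 and polarity 0, which is an encoding. A coin node needs polarity 1, so exactly one reversal precedes its flip, and this reversal supplies a fresh $f$. This proves (a).

For (b), after one legal step at most one non-toggle arm is at 1. If it is a wait arm, the fractional part of $\sigma$ is at least $1/2$, so only requests can be legal. If it is a request, then $\sigma\le5QL-K<0$, so only toggles can be legal. Activating a toggle leaves a clean state. A clean state is therefore reached within three legal steps.

A clean state has a legal action only if its view belongs to a request or a wait arm. From there, legal play follows the table and reaches an encoding within 15 more steps. ∎

Slips can leave the system in a state where most actions are extremely expensive. The safe arm makes recovery cheap.

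**Lemma 3.** *Suppose the program can be played from home forever without a crash. Starting from the encoding of home, some policy has expected penalty at most*
$$
\delta=2K'(2Q+2)Ne^{-L}+2e^{-K'/2}
$$
*at every step.*

*Proof.* The policy plays legally, following the crash-free strategy, until a slip occurs. It then performs the following reset and starts again from home.

First it activates the safe arm, which produces a clean state. It then spends two steps on each toggle. Two safe activations leave all toggles unchanged. The toggle under consideration is at 0 during one of these two steps, and activating it at that step instead complements that toggle alone. The encoding of home is thus reached in $2Q+1$ steps. A further slip restarts the reset.

Every reset step has $0<S\le2K'$, because toggles are activated only in clean states and have negative keys. Its penalty is at most $2K'$. A given step belongs to a reset with probability at most $(2Q+2)Ne^{-L}$.

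It remains to handle steps at which the safe arm is itself at 1. Such a step has probability at most $e^{-K'}$. The policy then activates any arm in state 0, or any arm at all if $x=\mathbf 1$, and resets afterwards. By (2), the penalty is at most $1+e^{K'/2}$. Adding the two contributions gives $\delta$. ∎

Put $T=50H$. The quantities $N$, $Q$, $T$ and $\kappa$ do not depend on $L$. One can therefore fix a polynomially large $L$ such that
$$
TNe^{-L}\le\frac18,\qquad \delta\le\frac{\kappa}{100T}. \tag{4}
$$
All exponents and $\theta$ are then polynomially bounded, so Lemma 1 applies.

#### A.2.3 Theorem 1

*Proof.* Use the one-sided program, and write $\tilde\lambda=\lambda-\theta-1$.

If $w\in\mathcal L$, Lemma 3 gives $\tilde\lambda\le\kappa/(100T)$.

Suppose $w\notin\mathcal L$, and fix any policy and any starting state. Under the ideal dynamics, Lemma 2 and Proposition 2 force an illegal action within $18+30H\le T$ steps with probability at least $1/2$. By (4), the probability under the true dynamics is at least $3/8$. Penalties are nonnegative, so applying this to consecutive blocks of $T$ steps gives $\tilde\lambda\ge3\kappa/(8T)$.

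Take as threshold a sufficiently accurate rational approximation of $\theta+1+\kappa/(5T)$, and round the instance by Lemma 1. This is a polynomial-time reduction from $\mathcal L$. Membership in EXP was noted in Section 3.2. ∎

#### A.2.4 Theorem 2

*Proof.* Use the program with both claims. One of them is true, so $\tilde\lambda\le\delta$ by Lemma 3.

From the encoding of home, three legal steps are forced, and they reverse the polarity. Let $x^\circ$ be their outcome with $f=0$. It has exactly two legal actions, one for each claim.

Passing from $c$ to $\tilde c$ shifts $h$ by $\phi$ and leaves the optimal actions unchanged. Let $h$ now solve the optimality equation for $\tilde c$, normalized so that $\min h=0$. Under optimal actions, every stopping time $\tau\le T$ satisfies
$$
\mathbb E\Big[\sum_{t<\tau}\tilde c(x_t,A_t)+h(x_\tau)\Big]\le h(x_0)+T\delta. \tag{5}
$$

Start at a minimizer of $h$, and stop at $x^\circ$ or at time $T$. By Lemma 2, Proposition 2(a) and (4), with probability at least $3/8$ the process takes an illegal action before stopping or reaches $x^\circ$. By (5), the first event has probability at most $T\delta/\kappa\le1/100$. So $x^\circ$ is reached with probability at least $1/4$, and (5) gives $h(x^\circ)\le4T\delta$.

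Write $q(A)=\tilde c(x^\circ,A)+\mathbb E[h(x')\mid x^\circ,A]$. Then
$$
\min_A q(A)=\tilde\lambda+h(x^\circ)\le\kappa/20.
$$

Now let $A$ be any action other than the true claim. It is either illegal or commits to the false claim. In both cases, an illegal action occurs within $T$ steps with probability at least $3/8$. Following $A$ by optimal actions and applying the optimality equation gives
$$
q(A)\ge3\kappa/8-T\delta\ge\kappa/3.
$$
The true claim is thus the unique optimal action, by a margin of at least $\kappa/4$. By Lemma 1, it remains so after rounding. ∎

#### A.2.5 Corollary 1

*Proof.* The optimality equation implies that the optimal $\gamma$-discounted cost is within $\mathrm{sp}(h)$ of $\lambda/(1-\gamma)$. It also implies that the optimal cost over $T'$ steps is within $\mathrm{sp}(h)$ of $T'\lambda$. By Lemma 1, taking $1/(1-\gamma)$ or $T'$ to be a large enough $2^{\mathrm{poly}}$ preserves the gap in Theorem 1. Linear programming and backward induction, respectively, give membership in EXP.

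Now fix $\gamma$ and let $\mathcal L\in\mathrm{PSPACE}$, so that $T$ is polynomial. Replace $e^\theta$ by $e^\theta/\gamma$ in the costs (1), in $\phi$, and in the bracket of (2). Then
$$
\tilde c(x,A)=c(x,A)-\theta-1-\phi(x)+\gamma\,\mathbb E[\phi(x')\mid x,A],
$$
and all the bounds on $\tilde c$ are unchanged.

Use the one-sided program and start from the encoding of home. The discounted cost is $(\theta+1)/(1-\gamma)$ plus the discounted penalty. The optimal discounted penalty is at most $\delta/(1-\gamma)$ if $w\in\mathcal L$, and at least $3\gamma^T\kappa/8$ otherwise. A polynomially large $L$ separates these two values by $2^{-\mathrm{poly}}$.

Rounding to $b$ bits changes discounted costs by at most $N2^{-b}(1+\|c\|_\infty)/(1-\gamma)^2$, so a polynomial $b$ suffices. ∎

#### A.2.6 Theorem 3

*Proof.* Use the one-sided program. There is a control arm, a spare arm, and one arm for each data bit. Each arm carries a copy of a cyclic clock with $2n+1$ slots: the pairs $(i,\beta)$ and one extra slot $\star$. Each arm also has an absorbing *dead* state of cost 1. All other states cost 0.

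- Data arm $i$ stores the bit $b_i$. If activated in slot $(i,b_i)$, it flips the bit. If activated in any other slot, it dies.
- The spare arm dies if it is activated outside slot $\star$.
- The control arm stores the node $v$. In slot $(i,\beta)$, if $v$ is a flip node $(i,\beta)$, it must be passive and it advances. Otherwise it must be active and it stays at $v$. It dies if the required action is not taken.
- In slot $\star$, either action is allowed for the control arm. At a choice node the action selects the successor. At a coin node the successor is random. At a flip node nothing happens.

Start at home with the clocks aligned. Exactly one arm is activated at each step. When the control arm must be passive in slot $(i,\beta)$, the only way to avoid a death is to activate data arm $i$ with $b_i=\beta$. Plays without a death are thus exactly the crash-free executions of the program, at no more than $2n+1$ bandit steps per program step.

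If $w\in\mathcal L$, then $\lambda=0$. Otherwise, under every policy some arm eventually dies with probability one, so $\lambda\ge1$. ∎

### A.3 Section 5

#### A.3.1 Theorem 4

*Proof.* Exchange the names of the two actions. The budget now says that $A$ is nonempty. The reference arm has cost $sa$, and its probabilities are $\bar p(0,1)=3/4$ and $\bar p(s,a)=1/2$ otherwise.

**Equations for one step.** Encode configurations of the one-sided program by $y\in\{0,1\}^k$. A circuit can check that $y$ is a configuration and that a non-crashing step leads from $y$ to $y'$, given a coin $r$ and a choice bit.

A gate $u=\mathrm{NAND}(v,v')$ is expressed by $v+v'+2u-s=2$, with an extra variable $s\in\{0,1\}$. This yields polynomially many linear equations in 0/1 variables. Given $(y,r,y')$, they are solvable exactly when the step is valid.

**Groups.** Let $G$ be a large perfect square. Represent an integer variable with range $\{0,\dots,U\}$ by two groups of $512G$ arms each. If $Y$ and $Y'$ are the numbers of arms activated in the two groups, impose $Y+Y'=U$ and let $Y$ be the variable. Do this for every 0/1 variable above.

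For each $j\le k$, add a *memory group* of $64G$ arms and a partner group of $512G$ arms. Let $X_j$ count the memory arms in state 1. Let $Y_j$ and $Y_j'$ count the activations in the two groups. Introduce a new variable $s_j$ with range $\{0,\dots,64G-1\}$, represented as above, and impose
$$
Y_j+Y_j'=8G,\qquad Y_j=8G\,y_j',\qquad X_j-33G+64G(1-y_j)=s_j.
$$
The last equation is solvable exactly when $y_j=\mathbb I\{X_j\ge33G\}$. Say that the state *decodes* to this $y$.

Finally, add one *coin arm*. Impose that its state equals $r$ and that its action is 0.

Every solution activates the same number $m\ge8Gk+1$ of arms. The number $R$ of equations is polynomial and does not depend on $G$.

**One equation.** For every state and action, the residuals $E_1,\dots,E_R$ of the equations are integers of absolute value less than $B=CG^2$, for a large enough integer constant $C$. Hence
$$
E=\sum_{l=1}^R B^{l-1}E_l
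$$
vanishes only if all the residuals do, and $|E|<B^R$. Write $E=e_0+\sum_i e_i(x_i,a_i)$, where every term has absolute value at most $B^R$.

Put $\eta=2^{-\sqrt G}$ and $\zeta=\eta B^R$. Apply (1) with
$$
z_i(s,a)=-\ln\bar p(s,a)+\eta\,e_i(s,a),\qquad \theta=N\ln2-m\ln\tfrac32-\eta e_0.
$$
Let $T=2H+1$. Take $G$ large enough that $\zeta\le\min\{\epsilon/4,\,1/(256T)\}$. Then $|p_i-\bar p|\le2\zeta$.

If $A_0$ is the set of activated arms in state 0, then
$$
S=(m-|A_0|)\ln\tfrac32+\eta E. \tag{6}
$$
An action is therefore legal exactly when it uses only arms in state 0 and satisfies all the equations. Every other action has penalty at least $\eta^2/3$.

**Noise.** Call a state *typical* if every group has at least one eighth of its arms in state 0. The coin arm does not count as a group. In a typical state, every solution of the equations can be realized by a legal action.

Say that an action *writes* $y'$ if it activates exactly $8Gy_j'$ arms of each memory group $j$, all in state 0. A *slip* occurs if the next state is not typical, or if the action writes $y'$ and the next state does not decode to $y'$.

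Each arm moves to 0 with probability at least $1/5$. After a write, the mean of $X_j$ is within $G/2$ of $32G+2Gy_j'$. Hoeffding's inequality and a union bound show that, given any history, a slip has probability at most
$$
\omega=Ne^{-G/128}.
$$

**If $w\in\mathcal L$.** The planner writes the home configuration and then plays legally, following the crash-free strategy. After a slip it writes home again. To keep $A$ nonempty, this write also activates one arm in state 0 from a partner group. In a state that is not typical, the planner instead activates a single arm, in state 0 if possible, and tries again at the next step.

By (6), each of these exceptional steps has $-1\le S\le m+1$, and its penalty is at most $m+2$. Each slip causes at most two exceptional steps. Hence
$$
\lambda-\theta-1\le2(m+2)\,\omega.
$$

**If $w\notin\mathcal L$.** Fix any policy and any starting state. After the first step, legal play without slips executes the program on the decoded configurations. Each coin is within $2\zeta$ of fair, given the past. There is no legal action if the decoded string is not a configuration, or if the program crashes there.

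An illegal action therefore occurs within $T$ steps with probability at least $1/2-T(\omega+2\zeta)$. For large $G$ this is at least $1/4$, so
$$
\lambda-\theta-1\ge\frac{\eta^2}{12T}.
$$

**Parameters.** The quantities $R$ and $\log T$ are polynomial and independent of $G$. Also, $\log B^R=O(R\log G)$, and both $N$ and $m$ are $O(RG)$. A polynomially large $G$ therefore meets all the requirements above and makes
$$
2(m+2)\,\omega\le\frac{\eta^2}{24T}.
$$
The two cases are then separated by $2^{-\mathrm{poly}}$.

Finally, divide all costs by $e^\theta+1$. Since $0\le z_i\le1$ and $\theta\ge N\ln(4/3)-1$, each cost is within $\epsilon/2$ of $sa$ for large $G$. The gap remains at least $2^{-\mathrm{poly}}$. Rounding by Lemma 1 and choosing a rational threshold inside the gap completes the reduction. ∎
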